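# An asymptotic Hunt–Stein theorem for ranks in two-sample problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider two independent samples of comparable size whose pooled distribution function is continuous and strictly increasing, and a decision problem with bounded loss that is invariant under increasing homeomorphisms. We show that every sequence of procedures can be replaced by one sequence of randomized rank procedures. At each fixed pair of distributions, and along contiguous alternatives, its asymptotic risk is at most the worst asymptotic risk of the original sequence on the orbit. The price is an arbitrarily slowly growing number of observations. In particular, an invariant differentiable functional has a test that is efficient at all foot points if and only if it has such a rank test.

The original procedure need only work for $C^\infty$ pooled distributions if a weighted Sobolev condition holds, the alternatives lie on $L_2$-differentiable curves, and $o(n)$ observations are given up. The Sobolev condition cannot be replaced by Hölder continuity of any order below one.

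## Introduction

Many functionals used to compare two distributions $P$ and $Q$ are unchanged when the same increasing transformation is applied to both. Examples are the Wilcoxon functional, the functionals $\int h(F_Q)\,dP$, all features of the ROC curve and all $f$-divergences. For a differentiable functional $k$, Ostrovski [14], following Janssen [11], determines the best asymptotic power for the problems

$$\{k\le k_0\}\ \text{ against }\ \{k>k_0\}\qquad\text{and}\qquad \{k=k_0\}\ \text{ against }\ \{k\ne k_0\}\tag{1}$$

near a given pair $(P,Q)$, the *foot point*. The optimal tests depend on this unknown pair. In [14, Chapter 5] it is eliminated in examples, for the Wilcoxon functional by passing to ranks. The general construction of distribution-free tests is left aside, cf. [15, Section 3].

This raises a general question. If some test is efficient at all foot points, must there be a rank test with the same property? More generally, can an invariant problem be solved better from the observations than from their ranks, when the distributions stay fixed and the samples grow?

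Two kinds of partial answer are known.

- **Local results.** The ranks retain the efficient information at $P=Q$ [7] and in various transformation and copula models, cf. [2], [3], [8], [9], [17]. These results rest on local asymptotic normality and do not convert an arbitrary procedure into a rank procedure.
- **Fixed-sample results.** The Hunt–Stein theorem [12, Chapter 8] is a minimax statement for one sample size. Statements of this type for increasing transformations appear in [6], [13] and [20]. There the unfavourable transformation changes with $n$, so they do not constrain a procedure that only has to be good at each fixed pair.

This work answers the question for continuous distributions. Chapter 1 fixes the model and provides three lemmas.

Chapter 2 constructs two probability measures on the group of increasing homeomorphisms. From the ranks alone one can simulate, with total variation error tending to zero, slightly smaller samples subjected to a random transformation drawn from one of the two measures. No smoothness is required. The point is that the measures do not depend on $n$. Each has long ranges of sample sizes in which the simulation fails, and these ranges are made disjoint.

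Chapter 3 achieves the same with $C^\infty$ diffeomorphisms. Here the square roots of the densities, written in the pooled quantile scale, must satisfy a weighted Sobolev condition, and the alternatives must lie on $L_2$-differentiable curves.

Chapter 4 contains the main results: the asymptotic Hunt–Stein theorem (Theorem 4.1) and its consequence for the problems (1) (Theorem 4.4).

Chapter 5 shows that the smoothness order one in Chapter 3 is sharp. It also extends the result for homeomorphisms to covariates and to several coordinates.

These are existence theorems, and the constructions are not meant for computation. It is not claimed that efficient tests always exist, since information bounds can be unattainable [16]. Distributions with atoms are not treated.

## 1 Foundations

This chapter introduces the notation and three auxiliary results. The first two are used to build the random transformations. The third measures what is lost when order statistics are redrawn.

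### 1.1 Foot points and rank procedures

The observations $X_1,\dots,X_{n_1}\sim P$ and $Y_1,\dots,Y_{n_2}\sim Q$ are independent with values in $[0,1]$. The sample sizes are given sequences with $n_1+n_2=n$ and $n_2/n\to d\in(0,1)$. We write $[P,Q]_n=P^{n_1}\otimes Q^{n_2}$, and $[P,Q]_n^T$ for its image when a map $T$ is applied to every observation.

Let $\mathcal G$ be the group of increasing homeomorphisms of $[0,1]$. Let $\mathcal G_\infty$ be the subgroup of $C^\infty$ maps with $T'>0$ on $[0,1]$.

Put $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$ and $h^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. Recall that $\|\mu-\nu\|\le h(\mu,\nu)$, and that $h^2$ is convex and subadditive for product measures.

**Definition 1.1 (foot point).** A pair $(P,Q)$ is a *foot point* if its pooled distribution function $H=(1-d)F_P+dF_Q$ belongs to $\mathcal G$. The Lebesgue densities $f_1,f_2$ of $P^H,Q^H$ are its *canonical densities*. They satisfy $(1-d)f_1+df_2=1$, so both are bounded by $C=\max\{1/d,1/(1-d)\}$.

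Any pair of continuous distributions on $\mathbb R$ has the same rank distribution as the foot point $(P^H,Q^H)$. For rank procedures the choice of $[0,1]$ is therefore no restriction.

**Definition 1.2 (rank procedure).** A *procedure* is a Markov kernel from the sample space to a decision space. It is a *rank procedure* if it depends only on the ranks in the pooled sample, ties being broken by position.

**Definition 1.3 (local and implicit sequences).** A sequence $(P_n,Q_n)$ is *local* at $(P,Q)$ if $[P_n,Q_n]_n$ is contiguous to $[P,Q]_n$. It is *implicit* if it equals $(P_{t_n},Q_{t_n})$, where $t_n=O(n^{-1/2})$ and $t\mapsto P_t$, $t\mapsto Q_t$ are $L_2$-differentiable curves through $P$, $Q$ in the sense of [14, Chapter 1]. Constant sequences are of both kinds.

We use local asymptotic normality in the following form, cf. [18, Theorem 7.2]. For $N$ independent observations from an $L_2$-differentiable curve with tangent $g$, and $t_n\sqrt N\to t$, the likelihood ratio satisfies

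$$\log\Lambda_n=\frac{t}{\sqrt N}\sum_{i=1}^N g(Z_i)-\frac{t^2}{2}\|g\|_2^2+o_P(1).\tag{2}$$

Hence implicit sequences are local. Every local sequence satisfies

$$\|P_n-P\|+\|Q_n-Q\|=O(n^{-1/2}).\tag{3}$$

Otherwise the relative frequencies of suitable sets would separate $[P_n,Q_n]_n$ from $[P,Q]_n$ along a subsequence, by Chebyshev's inequality.

**Remark 1.4 (reduced sample sizes).** There are integers $m=m(n)$ and $N=N(n)$ with $m/n\to1$ and the following property. If $(m_1,m_2)$ is the member of the given sequence of sample sizes with total $m$, then the four numbers

$$n_1-(1-d)N,\qquad n_2-dN,\qquad (1-d)N-m_1,\qquad dN-m_2$$

eventually exceed $n^{2/3}$. Indeed, with $\epsilon_n=n^{-1/3}+\sup_{\nu\ge n/2}|\nu_2/\nu-d|$, take $N=\lfloor n(1-\sqrt{\epsilon_n})\rfloor$ and $m=\lfloor n(1-2\sqrt{\epsilon_n})\rfloor$.

### 1.2 Auxiliary results

Write $[M]=\{1,\dots,M\}$. The use of Ramsey's theorem to reduce to comparisons goes back at least to [13]. Distributions of the following kind are constructed explicitly in [6]. We include a short existence proof.

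**Lemma 1.5 (uninformative embedding).** For $M\in\mathbb N$ and $\varepsilon>0$ there are $L\ge M$ and a random strictly increasing map $\theta:[M]\to[L]$ such that, with $\mu_s=\mathcal L(\theta([s]))$,

$$\|\mathcal L(\theta(I))-\mu_{|I|}\|\le\varepsilon\qquad\text{for every nonempty }I\subset[M].$$

*Proof.* Consider a finite zero-sum game. The first player chooses a strictly increasing $\theta$. The second chooses, for each $I$, a family $A_I$ of $|I|$-subsets of $[L]$. The first player pays

$$\sum_I\big(\mathbf 1_{A_I}(\theta(I))-\mathbf 1_{A_I}(\theta([|I|]))\big).$$

A mixed strategy of the second player replaces the indicators by functions $\phi_I$ with values in $[0,1]$. Give each $B\subset[L]$ with $1\le|B|\le M$ the colour $(\lfloor 2^M\phi_I(B)/\varepsilon\rfloor)_{|I|=|B|}$. The number of colours does not depend on $L$.

By Ramsey's theorem, for $L$ large in terms of $M$ and $\varepsilon$ there is an $M$-set within which the colour of a subset depends only on its size. The increasing enumeration of this set pays at most $\varepsilon$. By the minimax theorem, some random $\theta$ pays at most $\varepsilon$ against every choice of the $A_I$. The largest such payment is $\sum_I\|\mathcal L(\theta(I))-\mu_{|I|}\|$. ∎

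**Lemma 1.6 (landmarks).** Let $\xi=(\xi_1<\dots<\xi_{K-1})$ be a random vector in $(0,1)^{K-1}$ with a Lebesgue density, and let $\varepsilon>0$. There are $r\in\mathbb N$ and random indices $i_1<\dots<i_{K-1}\le r$ such that

$$\|\mathcal L(V_{(i_1)},\dots,V_{(i_{K-1})})-\mathcal L(\xi)\|\le\varepsilon .$$

Here $V_{(1)}<\dots<V_{(r)}$ are uniform order statistics, independent of the indices.

*Proof.* Pass to the vector of the $K$ spacings of $\xi$. Its density can be approximated in $L_1$ by a continuous probability density on the closed simplex, and that density uniformly by its Bernstein polynomials. After normalization, a Bernstein polynomial of degree $s$ is a mixture of Dirichlet densities with parameters $(\alpha_1+1,\dots,\alpha_K+1)$, where $\sum\alpha_l=s$. Each of these is the law of the spacings obtained with $r=s+K-1$ and $i_l=\alpha_1+\dots+\alpha_l+l$. ∎

The last lemma is a sum of variance bounds of the type considered by Cacoullos [4].

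**Lemma 1.7 (redrawing order statistics).** Let $\rho:(b,c)\to\mathbb R^2$ be locally absolutely continuous. Let $V_{(i)}$ and $V'_{(i)}$ be the order statistics of two independent uniform samples of size $s$ on $(b,c)$. Then

$$E\sum_{i=1}^s|\rho(V_{(i)})-\rho(V'_{(i)})|^2\le 2\int_b^c\frac{(u-b)(c-u)}{c-b}\,|\rho'(u)|^2\,du .$$

*Proof.* By scaling assume $(b,c)=(0,1)$. Let $q_i$ be the beta density of $V_{(i)}$. By the Cauchy–Schwarz inequality, the $i$-th expectation is at most

$$2\int_0^1|\rho'(u)|^2\iint_{x<u<y}(y-x)q_i(x)q_i(y)\,dx\,dy\,du .$$

The inner double integral equals

$$\int_0^u\Big(\frac{i}{s+1}-x\Big)q_i(x)\,dx=\frac{u(1-u)}{s+1}\,q_i(u).$$

Now sum over $i$ and use $\sum_iq_i=s$. ∎

## 2 Simulating the observations from their ranks

The random transformations of this chapter are built level by level, like tail-free priors [5]. At a given sample size, the fine levels reveal almost nothing beyond the ranks. The coarse levels are reproduced by spending a few observations as landmarks.

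### 2.1 Two random homeomorphisms

**Definition 2.1 (splitting law).** Let $a\ge2$ and $0<\varepsilon\le1/2$. Put $M=\lceil a^2/\varepsilon\rceil$ and $\eta=\varepsilon/(aM)$. Take $L,\theta,\mu_s$ from Lemma 1.5 with accuracy $\varepsilon/a$. Let $W$ be uniform on the probability simplex in $\mathbb R^L$ and independent of $\theta$. Cut $[0,1]$ into $L$ consecutive intervals of lengths

$$w_l=\frac{1-\eta}{M}\,\mathbf 1\{l\in\theta([M])\}+\eta W_l,\qquad l\in[L].$$

The *digit* of a point is the number of its interval, with intervals closed on the left. Finitely many points are *well placed* if each has distance greater than $\eta$ from the grid $\{i/M\}$ and no two lie in the same grid interval.

**Lemma 2.2.** The vector $w$ has a density on the simplex, and $0<w_l\le1/2$ almost surely. The digits of $s\le a$ well placed points are distinct, and the law of the set of these digits is within $\varepsilon/a$ of $\mu_s$.

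*Proof.* The first statement is immediate. Interval number $\theta(i)$ begins at or before $(i-1)/M+\eta$ and ends at or after $i/M-\eta$. So a well placed point in the $i$-th grid interval has digit $\theta(i)$, and Lemma 1.5 applies. ∎

Let $m_1,m_2$ be any sample sizes, depending on $n$, with $n_1-m_1\to\infty$ and $n_2-m_2\to\infty$. Put

$$m=m_1+m_2,\qquad r_n=\lfloor\min\{n_1-m_1,\;n_2-m_2,\;n^{1/4}\}\rfloor .$$

**Definition 2.3 (the measures $\Pi_0,\Pi_1$).** Start with $a_0=0$, $a_1=2$ and the trivial partitions $\mathcal C_{-1},\mathcal C_0$ of $[0,1]$. Given $a_j$, proceed as follows.

1. *Level $j$* is the splitting law for $a=a_j$ and $\varepsilon=2^{-j}$. It has $L_j$ intervals.
2. The random partition $\mathcal C_j$ arises by cutting every cell of $\mathcal C_{j-2}$ with an independent rescaled copy of level $j$.
3. The vector $\xi^{(j)}$ of inner endpoints of $\mathcal C_j$ has a density, since it is a diffeomorphic image of the splitting vectors. Let $r(j)$ be the number of landmarks given by Lemma 1.6 for $\xi^{(j)}$ and accuracy $2^{-j}$.
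4. Choose $a_{j+1}>a_j$ such that $r_n\ge r(j)$ for all $n>a_{j+1}$.

The even levels form one nested sequence of partitions and the odd levels another. In either sequence, map each cell onto the cell with the same digits in the corresponding partition into equal parts. Both meshes tend to zero, so this defines a random $T\in\mathcal G$. The value $T(u)$ is the number whose mixed-radix expansion, with bases $L_j$, is given by the digits of $u$.

Let $\Pi_0$ and $\Pi_1$ be the laws of $T$ for the even and the odd levels. For any $J$ we write $\Pi_J$ for $\Pi_{J\bmod2}$.

Define $J=J(n)$ by $a_{J-1}<n\le a_J$. At sample size $n$ there are enough landmarks for level $J-2$, and the levels $J,J+2,\dots$ were designed for samples of size at least $n$. Level $J-1$ may have neither property, but it belongs to the other measure.

### 2.2 The simulation theorem

For $J\ge3$, the rank procedure $S_n$ with values in $[0,1]^m$ is defined as follows.

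1. Retain the first $m_1$ and $m_2$ observations of the two samples. From the others form $r(J-2)$ landmarks, each an unused $Y$ with probability $d$ and an unused $X$ otherwise. Select cut points among the ordered landmarks as in Lemma 1.6. The position of a retained observation among the cut points gives its digits up to level $J-2$.
2. For $j=J,J+2,\dots$, group the retained observations by the digits assigned so far. For each group of size $s$, independently draw an $s$-set from the law $\mu_s$ of level $j$. Assign its elements to the members of the group in the order of their ranks.
3. Return the $m$ numbers with these digits.

**Theorem 2.4 (simulation with homeomorphisms).** Let $(P,Q)$ be a foot point with pooled distribution function $H$. For every local sequence $(P_n,Q_n)$,

$$\Big\|\mathcal L\big(S_n\,\big|\,[P_n,Q_n]_n\big)-\int[P_n,Q_n]_m^{T\circ H}\,\Pi_{J(n)}(dT)\Big\|\longrightarrow0 .\tag{4}$$

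For constant sequences the convergence is uniform over all foot points.

*Proof.* Let $u=(u_1,\dots,u_m)$ be the $H$-values of the retained observations. For fixed $u$, let $\kappa(u)$ be the law of $(T(u_i))_{i\le m}$ under $\Pi_J$. Let $\tilde\kappa(u)$ be the law of $S_n$ when the landmarks are drawn from $H$. Put $D_n(u)=\|\kappa(u)-\tilde\kappa(u)\|$.

We couple the true and the simulated digits level by level. The $H$-values of the landmarks are independent and uniform. By Lemma 1.6, those of the cut points can be made equal to $\xi^{(J-2)}$ with probability at least $1-2^{2-J}$. The digits up to level $J-2$ then agree.

Suppose they agree up to level $j-2$, where $j\in\{J,J+2,\dots\}$. The groups in step 2 are then the sets of points in the cells of $\mathcal C_{j-2}$. Let $E_j$ be the event that, in some cell, the relative positions of these points are not well placed for level $j$. This event is determined by $u$ and $\mathcal C_{j-2}$.

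At most $m\le a_j$ cells are occupied, and both constructions treat different cells independently. Outside $E_j$, Lemma 2.2 therefore lets us make the next digits agree with conditional probability at least $1-2^{-j}$. Consequently

$$D_n(u)\le 2^{2-J}+\sum_{j=J,J+2,\dots}\big(2^{-j}+\Pr(E_j\mid u)\big).$$

Under $[P,Q]_m$ the $u_i$ are independent, have densities at most $C$, and are independent of $\mathcal C_{j-2}$. Let $M,\eta$ belong to level $j$. The points within relative distance $\eta$ of the grid of their cell form a set of Lebesgue measure at most $2\eta M$. Every rescaled grid interval has length at most $1/M$. Thus

$$\Pr(E_j)\le 2Cm\eta M+\binom m2\frac CM\le 3C\,2^{-j},$$

and hence

$$E\,D_n(u)\le(6C+6)\,2^{-J(n)}\longrightarrow0.\tag{5}$$

This proves the uniform statement.

For a local sequence, contiguity and (5) give $D_n(u)\to0$ in probability under $[P_n,Q_n]_m$. There are at most $n^{1/4}$ landmarks, so by (3) their joint law is within $O(n^{-1/4})$ of their law at the foot point. They are independent of the retained observations. Integrating $\kappa(u)$ and $\tilde\kappa(u)$ over $u$ gives (4). ∎

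## 3 Smooth transformations

The transformations of Chapter 2 are very irregular, whereas many procedures are only known to work for smooth distributions. In this chapter the measures are concentrated on $\mathcal G_\infty$. The simulation redraws order statistics within cells, a device that goes back to Bell and Doksum [1].

### 3.1 Two random diffeomorphisms

**Definition 3.1.** For a foot point put $\rho=(\sqrt{(1-d)f_1},\sqrt{df_2})$ and

$$I(P,Q)=\int_0^1u(1-u)\,|\rho'(u)|^2\,du .$$

Set $I(P,Q)=\infty$ if $\rho$ has no locally absolutely continuous version on $(0,1)$.

The number $I(P,Q)$ is constant on $\mathcal G$-orbits. It is finite, for example, if $f_1$ and $f_2$ are Lipschitz and bounded away from zero.

For level $j$ put $L=j+1$. Choose a $C^\infty$ function $\psi$ with compact support in $(0,1)$ such that

$$0\le\psi\le2,\qquad\int_0^1\psi=1,\qquad\int_0^1(\psi-1)^2\le L^{-3}.$$

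Let $\tau$ be uniform on $\{\tau\in\mathbb R^L:\sum\tau_l=0,\ |\tau_l|\le e_j\}$, where $e_j\le1/4$ is chosen below. Consider the density that equals $1+\tau_l\psi(Lx-l+1)$ on $[(l-1)/L,l/L]$. Let $\Gamma_j\in\mathcal G_\infty$ be the inverse of its distribution function.

Cut $[0,1]$ into consecutive *cells* of lengths $(1+\tau_l)/L$. Then $\Gamma_j$ maps the $l$-th cell onto $[(l-1)/L,l/L]$. A uniform point of this cell is sent to a point whose relative position has density $q_{\tau_l}$, where

$$q_s=1+\frac{s}{1+s}(\psi-1).$$

For $|s|,|s'|\le1/4$ we have $q_s\ge2/3$ and $|q_s-q_{s'}|\le2|s-s'|\,|\psi-1|$. Therefore

$$h^2(q_s,q_{s'})\le2L^{-3}(s-s')^2.\tag{6}$$

Take the levels independent. Put $T_{-1}=T_0=\mathrm{id}$, $T_j=T_{j-2}\circ\Gamma_j$, $a_0=0$ and $a_1=2$. Given $a_j$, choose $e_j>0$ so small that, for all values of the parameters,

$$\|T_j-T_{j-2}\|_{C^j}\le2^{-j},\qquad\|\log\Gamma_j'\|_\infty\le2^{-j}a_j^{-3}.$$

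This is possible because the parameters of $T_{j-2}$ range over a compact set. Let $r(j)$ be given by Lemma 1.6 for the inner endpoints of the cells and accuracy $2^{-j}$. Choose $a_{j+1}>\max\{a_j,r(j)^4\}$.

The even and the odd $T_j$ each converge in every $C^s$ norm, and $|\log T_j'|\le1$. Both limits thus belong to $\mathcal G_\infty$. Call their laws $\Pi_0^\infty$ and $\Pi_1^\infty$, and read the index modulo 2 as before.

Define $J=J(n)$ by $a_{J-1}<n\le a_J$. For $J\ge3$, a transformation with law $\Pi^\infty_J$ factors into independent maps:

$$T=T_{J-4}\circ\Gamma_{J-2}\circ R,\qquad\|\log R'\|_\infty\le n^{-3}.\tag{7}$$

### 3.2 The simulation theorem

Take $m$ and $N$ from Remark 1.4. From now on $L,\tau,q_s$ and the cells refer to level $J-2$. The rank procedure $S_n^\infty$ is defined as follows.

1. Draw independent labels $\ell_i\in\{0,1\}$ with $\Pr(\ell_i=1)=d$. Let $Z_i$ be the next unused $X$ if $\ell_i=0$, and the next unused $Y$ otherwise. Use $Z_1,\dots,Z_N$ as data and the next $r(J-2)$ values as landmarks.
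2. Cut the data into $L$ groups at landmarks selected by Lemma 1.6. Let $N_l$ be the group sizes, and let $\hat\tau_l$ be $LN_l/N-1$ truncated to $[-1/4,1/4]$.
3. For each $l$, draw $N_l$ independent values from $q_{\hat\tau_l}$ and rescale them to $[(l-1)/L,l/L]$. Assign them to the members of group $l$ in the order of their ranks.
4. Apply an independent copy of $T_{J-4}$. Return the first $m_1$ values with label 0 and the first $m_2$ values with label 1.

If there are too few observations for step 1 or step 4, return a fixed point. By Remark 1.4 this has probability tending to zero.

**Theorem 3.2 (simulation with diffeomorphisms).** Let $(P,Q)$ be a foot point with $I(P,Q)<\infty$. For every implicit sequence, (4) holds with $S_n^\infty$ and $\Pi^\infty_{J(n)}$ in place of $S_n$ and $\Pi_{J(n)}$.

*Proof.* Extending both samples to infinite sequences changes the result only with vanishing probability. The pairs $(U_i,\ell_i)$, with $U_i=H(Z_i)$, are then independent and identically distributed. At the foot point $U_i$ is uniform, and the squared coordinates of $\rho(U_i)$ are the conditional probabilities of the two labels.

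By Lemma 1.6 and (3), we may replace the $H$-values of the cut points by the endpoints of the cells of $\Gamma=\Gamma_{J-2}$, at a cost $o(1)$. Let $O$ be the array produced in step 3, and let $O^*=(\Gamma(R(U_i)))_{i\le N}$. By (7) and step 4, it suffices to compare $O$ and $O^*$ jointly with the labels.

Let $\mathcal N$ consist of $\tau$ and the cell numbers and labels of the $N$ observations. We first show that, at the foot point,

$$\|\mathcal L(\mathcal N,O^*)-\mathcal L(\mathcal N,O)\|\to0.\tag{8}$$

*Step 1: removing $R$.* Put $\epsilon=n^{-3}$. By (7), $|R(u)-u|\le2\epsilon\min\{u,1-u\}$. For large $n$, every $s$ between $u$ and $R(u)$ therefore satisfies

$$|u-s|\le|R(u)-u|\le8\epsilon\,s(1-s).$$

The Cauchy–Schwarz inequality and Fubini's theorem give

$$\int_0^1|\rho(R(u))-\rho(u)|^2du\le128\epsilon^2\int_0^1s^2(1-s)^2|\rho'(s)|^2ds\le32\epsilon^2I(P,Q).$$

The Hellinger distance between the laws of $(R(U_1),\ell_1)$ and $(U_1,\ell_1)$ is $\|\sqrt{R'}\,(\rho\circ R)-\rho\|_2$. Since $|\rho|=1$, this is $O(\epsilon)$. So the two samples of size $N$ are within $o(1)$ in total variation.

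Moreover, the probability that $R$ moves some $U_i$ to another cell is at most $2NL\epsilon\le2/n$. Hence $O^*$ may be replaced in (8) by $(\Gamma(U_i))_{i\le N}$.

*Step 2: redrawing the positions.* Condition on $\tau$ and the cell numbers. The data in a cell are described by their order statistics $V_{(i)}$, the labels in sorted order, and an independent uniform permutation. Given the $V_{(i)}$, the sorted labels are independent with root probabilities $\rho(V_{(i)})$.

Replace the order statistics by an independent copy and keep everything else. By convexity and subadditivity of $h^2$ and by Lemma 1.7, the squared Hellinger distance caused by this change, over all cells, is at most

$$2\int_0^1\chi(u)|\rho'(u)|^2du,\qquad \chi(u)=\frac{(u-b)(c-u)}{c-b}\ \text{ on the cell }(b,c).$$

Since $\chi(u)\le\min\{u(1-u),1/L\}$ and $L\to\infty$, this tends to zero by dominated convergence, uniformly in $\tau$.

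*Step 3: estimating $\tau$.* After Step 2, applying $\Gamma$ gives exactly the array $O$, except that $q_{\tau_l}$ is used in place of $q_{\hat\tau_l}$. Given $\tau$, the counts $N_l$ are multinomial, so $\sum_lE(\hat\tau_l-\tau_l)^2\le L^2/N$. By (6), the expected conditional squared Hellinger distance is at most

$$E\sum_lN_l\cdot2L^{-3}(\hat\tau_l-\tau_l)^2\le 2/L\to0 .$$

This proves (8).

*Step 4: implicit sequences.* Passing to subsequences, assume $t_n\sqrt N\to t$. The law of $(U_1,\ell_1)$ follows an $L_2$-differentiable curve with some tangent $g$, so its likelihood ratio $\Lambda_n$ satisfies (2).

For fixed $\tau$, let $\bar g$ be the conditional expectation of $g$ given cell and label. Approximating $g$ by functions continuous in $u$ shows that $\|g-\bar g\|_2\to0$ uniformly in $\tau$. Hence

$$\hat\Lambda_n=\exp\Big(\frac t{\sqrt N}\sum_i\bar g(U_i,\ell_i)-\frac{t^2}2\|g\|_2^2\Big)$$

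is a function of $\mathcal N$, and $\Lambda_n-\hat\Lambda_n\to0$ in probability.

By contiguity, $\Lambda_n$ is uniformly integrable and $E\Lambda_n\to1$. So, for a large constant $K$, we can compute probabilities under the implicit sequence by weighting with $\min\{\hat\Lambda_n,K\}$ at the foot point. The error is uniform over events and has arbitrarily small upper limit. The weight is a bounded function of $\mathcal N$, so (8) carries over to the implicit sequence. ∎

## 4 Asymptotically optimal rank procedures

The simulation theorems are now applied to arbitrary procedures, and then to the testing problems (1). Two cases are treated together.

| | Group $\mathcal H$ | Foot points | Sequences | Sample sizes |
|---|---|---|---|---|
| **Case A** | $\mathcal G$ | all | local | any with $n_1-m_1,\ n_2-m_2\to\infty$ |
| **Case B** | $\mathcal G_\infty$ | $I(P,Q)<\infty$ | implicit | as in Remark 1.4 |

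In Case B read $S_n^\infty$ and $\Pi^\infty$ for $S_n$ and $\Pi$.

### 4.1 The Hunt–Stein theorem

Given procedures $\delta_m$ for the sample sizes $(m_1,m_2)$, let $\delta_n^*$ be the rank procedure that applies $\delta_m$ to $S_n$. It does not depend on the foot point or on the loss.

**Theorem 4.1 (asymptotic Hunt–Stein theorem).** In Case A or B, consider a foot point with pooled distribution function $H$ and a sequence $(P_n,Q_n)$ of the stated kind. Let $w_n$ be measurable loss functions on the decision space with values in $[0,1]$. Let $\mathcal R_n^*$ be the expected loss of $\delta_n^*$ under $[P_n,Q_n]_n$, and let $\mathcal R_n(T)$ be that of $\delta_m$ under $[P_n,Q_n]_m^{T\circ H}$. Then

$$\mathcal R_n^*=\int\mathcal R_n(T)\,\Pi_{J(n)}(dT)+o(1),\tag{9}$$

and consequently

$$\inf_{T\in\mathcal H}\liminf_{n\to\infty}\mathcal R_n(T)\le\liminf_{n\to\infty}\mathcal R_n^*\le\limsup_{n\to\infty}\mathcal R_n^*\le\sup_{T\in\mathcal H}\limsup_{n\to\infty}\mathcal R_n(T).$$

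*Proof.* Equation (9) follows from Theorem 2.4 or Theorem 3.2. Split the indices according to the parity of $J(n)$. On each part the measure in (9) is fixed, so Fatou's lemma applies to $\mathcal R_n$ and to $1-\mathcal R_n$. ∎

The loss $w_n$ may depend on $(P_n,Q_n)$. In an invariant problem it is the loss that applies on the whole orbit. What matters in the last bound is that the supremum over $T$ stands *outside* the limit. The procedures $\delta_m$ need not be good uniformly in $T$.

**Corollary 4.2 (rates and limit laws).** In Case A or B, let $k$ be constant on the $\mathcal G$-orbit of a foot point, let $\hat k_m$ be estimators, and let $b_m>0$. If $b_m(\hat k_m-k)$ is tight under $[P,Q]_m^{T\circ H}$ for every $T\in\mathcal H$, then $b_m(\hat k_n^*-k)$ is tight under $[P,Q]_n$. If the first sequence has the same limit law for every $T\in\mathcal H$, then the second has this limit law too.

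*Proof.* For limit laws, apply (9) to continuous functions of the scaled error with values in $[0,1]$. For tightness, apply (9) to the indicator that the scaled error exceeds $K$ in absolute value. Then use Fatou's lemma and let $K\to\infty$ by dominated convergence. ∎

### 4.2 Efficient tests of invariant functionals

Let $\mathcal M$ be a set of pairs and $k:\mathcal M\to\mathbb R$. Both are called *$\mathcal H$-invariant* if $(P,Q)\in\mathcal M$ and $T\in\mathcal H$ imply $(P^T,Q^T)\in\mathcal M$ and $k(P^T,Q^T)=k(P,Q)$.

As in [14, Chapter 4], the tangents $g=(g_1,g_2)$ of curves in $\mathcal M$ carry the norm

$$\|g\|_d^2=(1-d)\int g_1^2\,dP+d\int g_2^2\,dQ .$$

The functional $k$ is differentiable at $(P,Q)$ if its derivative along every $L_2$-differentiable curve in $\mathcal M$ is $\dot k(g)$, for a continuous linear form $\dot k$ on the closed span of the tangents. Let $\sigma$ be the norm of $\dot k$. For product models, $\sigma^2=\|\tilde k_1\|_2^2/(1-d)+\|\tilde k_2\|_2^2/d$, where $\tilde k_1,\tilde k_2$ are the components of the canonical gradient.

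**Definition 4.3 (efficiency).** Let $k(P,Q)=k_0$ and $\sigma>0$. A sequence of tests is *efficient* at $(P,Q)$ if, along every $L_2$-differentiable curve in $\mathcal M$ through $(P,Q)$ and whenever $t_n\sqrt n\to t>0$, its power tends to

$$\Phi\Big(\frac\vartheta\sigma-u_{1-\alpha}\Big)\qquad\text{or}\qquad\Phi\Big(\frac\vartheta\sigma-u_{1-\alpha/2}\Big)+\Phi\Big(-\frac\vartheta\sigma-u_{1-\alpha/2}\Big)$$

in the one-sided or the two-sided problem (1), respectively. Here $\vartheta=t\,\dot k(g)$ and $u_p=\Phi^{-1}(p)$.

These are the power bounds of [14, Chapter 4]. The constant curve shows that an efficient sequence has asymptotic level $\alpha$ at $(P,Q)$.

**Theorem 4.4 (efficient rank tests).** Let $\mathcal M$ and $k$ be $\mathcal H$-invariant. Let $\mathcal M_0\subset\{k=k_0\}$ be an $\mathcal H$-invariant set of foot points at which $k$ is differentiable with $\sigma>0$. Assume one of the following:

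- **(A)** $\mathcal H=\mathcal G$.
- **(B)** $\mathcal H=\mathcal G_\infty$, and every point of $\mathcal M_0$ has $H\in\mathcal G_\infty$ and $I(P,Q)<\infty$.

Then there is a sequence of tests that is efficient at every point of $\mathcal M_0$ if and only if there is a sequence of rank tests with this property.

*Proof.* Only one implication needs proof. Let $(\varphi_n)$ be efficient on $\mathcal M_0$. Take $m$ from Remark 1.4 and let $\varphi_n^*$ be the conditional expectation of $\varphi_m(S_n)$ given the ranks.

Fix a point of $\mathcal M_0$, a curve through it, and a sequence $t_n$ as in Definition 4.3. For $T\in\mathcal H$ we have $T\circ H\in\mathcal H$. This map carries curves in $\mathcal M$ bijectively to curves in $\mathcal M$, and it preserves $k$ and the norms of tangents. So the image point lies in $\mathcal M_0$ and has the same $\sigma$ and $\vartheta$.

Also $t_n\sqrt{m(n)}\to t$. Along any subsequence on which $m(n)$ is strictly increasing, the $t_n$ can therefore be completed to a sequence indexed by $m$ as in Definition 4.3. Every subsequence contains such a subsequence. Thus the power of $\varphi_m$ under $[P_{t_n},Q_{t_n}]_m^{T\circ H}$ tends to the efficient value for every $T\in\mathcal H$. Theorem 4.1, with the indicator of rejection as loss, gives the same limit for $\varphi_n^*$. ∎

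**Remark 4.5.** The law of the ranks is unchanged by all of $\mathcal G$. In Case B the rank tests therefore keep their asymptotic power along the images of the curves under arbitrary increasing homeomorphisms. A smoothness assumption on the pooled distribution is removed by the conversion.

## 5 Applications and examples

The first section shows that Case B needs a smoothness condition of order one, although Case A needs none. The second section leaves the two-sample setting.

### 5.1 A functional for which ranks lose the rate

The lower bound below combines the mixture method of [10] with the use of independent coordinates on widely separated scales, as in [16].

**Theorem 5.1 (sharpness).** For every $\beta\in(0,1)$ there are a family of foot points, with $\beta$-Hölder canonical densities bounded below by $1/2$, and an invariant functional $k$ on their $\mathcal G$-orbits with the following properties.

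- **(a)** There are estimators with $\sqrt n(\hat k_n-k)\to0$ in probability at every member of the family whose pooled distribution function lies in $\mathcal G_\infty$.
- **(b)** No sequence of rank estimators has $\sqrt n(\hat k_n-k)$ tight at every member.

The family can be taken $\mathcal G$-invariant. Hence Theorem 3.2 and Case B of Theorem 4.1 become false if $I(P,Q)<\infty$ is replaced by Hölder continuity of order $\beta$.

*Proof. Construction.* Put $\gamma=(1-\beta)/4$ and

$$\omega_j=2^{j!},\qquad A_j=\omega_j^{-\beta},\qquad B_j=\lceil\omega_j^{3\gamma}\rceil,\qquad c_j=\omega_j^{-\beta-\gamma/4}.$$

Divide the middle half of $\Delta_j=[2^{-j},2^{1-j}]$ into $B_j$ intervals of length $\lambda_j=2^{-j-1}/B_j$. Then $\omega_j\lambda_j=\omega_j^{1-3\gamma-o(1)}$. We use only $j\ge j_0$, where $j_0$ is so large that $A_j\le1/2$ and $\omega_j\lambda_j\ge8$ for all these $j$.

In the centre of each interval place a *patch* consisting of $K_j=\lfloor\omega_j\lambda_j/2\rfloor$ full periods of a sine wave with amplitude $A_j$ and period $1/\omega_j$, starting at a zero. The margins on both sides have length at least $\lambda_j/4$. Let $\phi_j$ be the sum of the patches. It has integral zero and $\beta$-Hölder constant at most $2\pi$, and

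$$\|\phi_j\|_2^2\ge A_j^2\,2^{-j}/16 .$$

For $x=(x_j)_{j\ge j_0}$ with $x_j\in\{0,1\}$, put $\phi_x=\sum_jx_j\phi_j$ and

$$f_1=1-d\,\phi_x,\qquad f_2=1+(1-d)\phi_x,\qquad k=\sum_jc_jx_j .$$

The supports of the $\phi_j$ are disjoint, so $f_1,f_2$ are $\beta$-Hölder and at least $1/2$. The family consists of all foot points with these canonical densities. They determine $x$, so $k$ is well defined and invariant.

*Proof of (b).* Fix $j$, drop it from the notation, and let $n=\lceil\omega^{2\beta+\gamma}\rceil$. Let $x$ and $x'$ differ only in that $x_j=1$ and $x'_j=0$. We show that their rank distributions are within $o(1)$ as $j\to\infty$, uniformly in the other coordinates.

For $\zeta\in\{0,1\}^B$, let $T_\zeta\in\mathcal G$ translate patch $b$ by $\zeta_b/(2\omega)$. Let it be linear on each margin and the identity outside the $B$ intervals. Its slopes differ from 1 by at most $2/(\omega\lambda)$.

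Let $\phi^\zeta$ be the sum of the translated patches. Let $(P_\zeta,Q_\zeta)$ be the pair with the densities above, but with $\phi_{x'}+\phi^\zeta$ in place of $\phi_x$. The $T_\zeta$-image of the canonical pair for $x$ has the same densities, except for an error $O(1/(\omega\lambda))$ on the margins. For $n$ observations the squared Hellinger distance between the two is therefore

$$O\big(n/(\omega\lambda)^2\big)=\omega^{-\gamma+o(1)}\to0 .$$

Since $T_\zeta$ preserves ranks, it remains to compare the uniform mixture of the $[P_\zeta,Q_\zeta]_n$ with the law for $x'$.

The densities for $x'$ equal 1 on $\Delta_j$. For independent uniform $\zeta,\zeta'$ and $s=\int\phi^\zeta\phi^{\zeta'}$, the $\chi^2$-divergence thus satisfies

$$1+\chi^2=E\,(1+d^2s)^{n_1}\big(1+(1-d)^2s\big)^{n_2}\le E\,e^{\bar ns},\qquad\bar n=d^2n_1+(1-d)^2n_2\le n .$$

Here $s$ is a sum of $B$ independent terms. With $v=A^2K/(2\omega)\le A^2/B$, each term equals $v$ or $-v(1-1/(2K))$ with probability $1/2$, so its mean is $A^2/(8\omega)$. Hoeffding's lemma gives

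$$\log(1+\chi^2)\le\frac{nBA^2}{8\omega}+\frac{n^2Bv^2}{2}=O(\omega^{-\beta}+\omega^{-\gamma})\to0 .$$

The rank distributions are therefore within $o(1)$, while the values of $k$ differ by $c_j$. Take the $x_j$ to be independent fair bits. For every rank estimator, the average probability of $|\hat k_n-k|\ge c_j/2$ is then at least $1/2-o(1)$ along these $n$. Since $c_j\sqrt n\to\infty$, tightness at every $x$ would force this average to zero by dominated convergence. This proves (b).

*Proof of (a).* Let $\mathcal J_n=\{j\ge j_0:\omega_j^{2\beta+\gamma/4}\le n\}$. The other coordinates are negligible, because

$$\sqrt n\sum_{j\notin\mathcal J_n}c_j\le\sum_{j\notin\mathcal J_n}\omega_j^{-\gamma/8}\to0 .$$

It suffices to recover all $x_j$ with $j\in\mathcal J_n$ with probability tending to one. Uniformly in these $j$,

$$2^j=n^{o(1)},\qquad\omega_j\le n^{1/(2\beta)},\qquad nA_j^2\ge n^\delta,\qquad\text{where }\delta=\frac{\gamma}{8\beta+\gamma}.$$

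Put $p=1+1/(2\beta)$ and choose an integer $s>2p/\delta$. The $C^s$ ball of radius $\log n$ has an $n^{-p}$-net $\mathcal F_n$ in the supremum norm with

$$\log|\mathcal F_n|=O\big((n^p\log n)^{1/s}\big)=O(n^{\delta/2}),$$

cf. [19, Theorem 2.7.1]. Extend $\phi_j$ by zero to $\mathbb R$, and for $G\in\mathcal F_n$ put

$$W_j(G)=\frac1{n_2}\sum_i\phi_j(G(Y_i))-\frac1{n_1}\sum_i\phi_j(G(X_i)).$$

Its expectation is $\int_0^1\phi_j(G(H^{-1}(u)))\,\phi_x(u)\,du$.

Let $\hat H$ combine the two empirical distribution functions with weights $1-d$ and $d$. Set $\hat x_j=1$ if some $G\in\mathcal F_n$ satisfies

$$\|G-\hat H\|_\infty\le2n^{-1/3}\qquad\text{and}\qquad W_j(G)\ge\|\phi_j\|_2^2/2,$$

and set $\hat x_j=0$ otherwise.

By Hoeffding's inequality, $W_j(G)$ deviates from its mean by more than $\|\phi_j\|_2^2/4$ with probability at most $2\exp(-n^{\delta-o(1)})$. So, with probability tending to one, no such deviation occurs for any $j\in\mathcal J_n$ and $G\in\mathcal F_n$, and also $\|\hat H-H\|_\infty\le n^{-1/3}$. On this event, for large $n$:

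- If $x_j=0$, every eligible $G$ is within $3n^{-1/3}<2^{-j}/4$ of $H$. Then $\phi_j(G(H^{-1}(u)))$ vanishes outside $\Delta_j$, while $\phi_x$ vanishes inside. The mean is zero and $\hat x_j=0$.
- If $x_j=1$, the smoothness of $H$ provides $G\in\mathcal F_n$ within $n^{-p}$ of $H$. This $G$ is eligible, and its mean is at least $\|\phi_j\|_2^2-2\pi A_j^2/n\ge\frac34\|\phi_j\|_2^2$. Hence $\hat x_j=1$.

The estimator $\sum_{j\in\mathcal J_n}c_j\hat x_j$ therefore satisfies (a). The last assertion of the theorem follows from (a), (b) and the argument of Corollary 4.2. ∎

Theorem 4.1 can also be read backwards: it turns lower bounds for rank procedures into lower bounds for all procedures.

**Corollary 5.2.** For the $\mathcal G$-invariant family of Theorem 5.1, no sequence of estimators whatever has $\sqrt n(\hat k_n-k)$ tight at every member.

*Proof.* Otherwise Corollary 4.2, in Case A with $m$ from Remark 1.4, would give rank estimators contradicting Theorem 5.1(b). ∎

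### 5.2 Covariates and several coordinates

**Application 5.3 (transformation and copula models).** Let the observations be independent copies of $(Z^1,\dots,Z^q,W)$. Here $W$ is an arbitrary covariate, and each $Z^e$ has a distribution function $H_e\in\mathcal G$. The group $\mathcal G^q$ acts coordinatewise and leaves $W$ unchanged. A rank procedure may use the $q$ rank vectors and the covariates. Then Theorem 2.4 and Case A of Theorem 4.1 hold for this group, for any $m$ with $n-m\to\infty$ and along contiguous sequences.

*Proof.* Take $r_n=\lfloor\min\{(n-m)/q,\,n^{1/4}\}\rfloor$ in Definition 2.3, and reserve $r_n$ separate observations as landmarks for each coordinate. Run the simulation of Section 2.2 in each coordinate and keep the covariates.

Given the retained observations, the $q$ simulations are independent. So are the $q$ transformations drawn from $\Pi_{J(n)}^{\otimes q}$. The conditional total variation distance is thus at most $\sum_eD_n(u^e)$, where $u^e$ is the vector of $H_e$-values in coordinate $e$. Each $u^e$ has independent uniform entries, so (5) holds with $C=1$. The arguments for contiguous sequences and for Theorem 4.1 are unchanged. ∎
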